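# A Sharp Threshold for Unit Root Inference from the Adaptive Lasso Solution Path

Claude

*Autonomous unpublished manuscript*

***Abstract.*** Arnold and Reinschlüssel (2024a) test for a unit root using the penalty level at which the lagged level enters the adaptive Lasso path of an ADF regression. They derive its limit for weight exponents $\gamma_1>1/2$, lag orders $p=o(T^{1/3})$ and a fixed invertible error filter $\phi$. We prove this limit for all $\gamma_1>0$ and $p=o(T^{1/2})$, and then let a moving average root approach unity. White noise errors aside, the approximation behind the limit holds if and only if $T^{\gamma_1}\phi(1)^{1+\gamma_1}\to\infty$. We obtain explicit new limit laws on and beyond this threshold. Beyond it, the default test rejects a true unit root with probability tending to one, while the ADF $t$-test from the same regression remains valid. Rescaling one penalty weight removes the distortion.

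## 1 Introduction

The adaptive Lasso (Zou, 2006) selects and estimates in one step, which suits autoregressions with unknown lag structure and order of integration. Caner and Knight (2013) use Bridge estimators to decide between stationarity and a unit root in augmented Dickey–Fuller (ADF) regressions. Kock (2016) establishes the oracle property of the adaptive Lasso in that model. Reichold and Schneider (2025) study the estimator in cointegrating regressions with local-to-unity regressors. All these procedures need a penalty level.

Arnold and Reinschlüssel (2024a), henceforth A&R, avoid this choice. Building on Reinschlüssel and Arnold (2024), they use the first activation knot of $y_{t-1}$ as a test statistic. Their Theorem 1 gives its local-to-unity limit and its order under stationarity. Their simulations show severe over-rejection for large negative moving average (MA) coefficients, and they leave its cause open. Arnold and Reinschlüssel (2024b) propose a wild bootstrap that reduces the distortion in simulations, under the same conditions on the lag order and weights.

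For unpenalised tests, such distortions are analysed by letting the MA root drift to unity (Pantula, 1991; Nabeya & Perron, 1994; Perron & Ng, 1996). Long autoregressions are then needed (Ng & Perron, 2001), and Wardak and Karmakar (2026) derive the resulting limits of the $M$ tests. We know of no corresponding theory for the Lasso path.

We improve Theorem 1 of A&R in three ways. First, in their model we weaken $\gamma_1>1/2$ to $\gamma_1>0$, and $p=o(T^{1/3})$ to $p=o(T^{1/2})$. The latter is the rate of Chang and Park (2002) for the ADF $t$-ratio. Second, we allow a drifting MA root and give a necessary and sufficient condition for the approximation behind the theorem. Third, we find the limit laws on and beyond the threshold by solving a free boundary problem for the shrunken lag coefficients.

Section 2 introduces the model, and Section 3 contains the results. Section 4 sets them against the simulations of A&R, and Section 5 discusses what remains open. All proofs are in Appendix A.

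As to notation, $C$ is a generic positive constant, $\|\cdot\|_q$ is the $\ell_q$ norm, and w.p.a.1 means with probability approaching one. We put $\sup\emptyset=0$. The set $\operatorname{Sgn}(u)$ is $\{u/|u|\}$ for $u\ne0$ and $[-1,1]$ for $u=0$. Dependence on $T$ is often suppressed.

## 2 Adaptive Lasso estimation with a drifting moving average root

We observe
$$y_t=x_t-\theta x_{t-1},\qquad x_t=\varrho x_{t-1}+v_t,\qquad x_0=0,\qquad t=1,\dots,T. \tag{1}$$

**Assumption 1 (Linear process errors).** *$v_t=\psi(L)\varepsilon_t$, where $\psi_0=1$, $\psi(z)\neq0$ for $|z|\le1$ and $\sum_j j|\psi_j|<\infty$. The $\varepsilon_t$ are martingale differences with $E\varepsilon_t^2=\sigma^2>0$, $T^{-1}\sum_{t=1}^T\varepsilon_t^2\xrightarrow{p}\sigma^2$ and $\sup_tE\varepsilon_t^4<\infty$.*

Thus $(1-\varrho L)y_t=\phi(L)\varepsilon_t$ for $t\ge2$, with $\phi(L)=(1-\theta L)\psi(L)$. Put $b:=1-\theta$, so that $\phi(1)=b\psi(1)>0$. Write $a(z):=1/\psi(z)=\sum_ka_kz^k$. Wiener's lemma gives $\sum_kk|a_k|<\infty$.

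**Assumption 2 (MA root and lag order).** *One of two regimes applies.*

*(F) $\theta=0$, $p\to\infty$ and $p=o(T^{1/2})$.*

*(N) $b\to0$, $a_0+\dots+a_j\ne0$ for all $j$, $p\to\infty$, and*
$$pb/\log p\to\infty,\qquad pb^2\to0,\qquad p^2(b+p/T)\log^2p=o(T).$$

Regime (F) is the model of A&R's Theorem 1, with more lags allowed. Regime (N) has nearly non-invertible errors. Its partial sum condition holds for pure MA(1) errors, where $\psi\equiv1$. For $b=T^{-\iota}$, admissible lag orders exist whenever $0<\iota<2/3$.

Sums over $t$ run from $p+2$ to $T$ unless stated otherwise. The adaptive Lasso $(\hat\rho_\lambda,\hat\delta_\lambda)$ minimises
$$\sum_t\Big(\Delta y_t-\rho y_{t-1}-\sum_{j=1}^p\delta_j\Delta y_{t-j}\Big)^2+2\lambda\Big(w_0|\rho|+\sum_{j=1}^pw_j|\delta_j|\Big). \tag{2}$$
The weights $w_0=|\hat\rho|^{-\gamma_1}$ and $w_j=|\hat\delta_j|^{-\gamma_2}$ use the least squares estimates, and $\gamma_1,\gamma_2\ge0$. An infinite weight excludes its regressor. The proofs show that the design has full rank w.p.a.1. The first activation knot and the statistic of A&R are
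$$\lambda_0:=\sup\{\lambda>0:\hat\rho_\lambda\ne0\},\qquad \tau_{\gamma_1}:=T^{\gamma_1-1}\lambda_0 .$$

For $\varrho=1+c/T$ with fixed $c\le0$, the process $T^{-1/2}x_{\lfloor Tr\rfloor}$ converges weakly to $\sigma\psi(1)W_c(r)$, where $W_c(r)=\int_0^re^{c(r-u)}dW(u)$ (Phillips, 1987; Phillips & Solo, 1992). Define
$$N_T:=\frac12\Big(\frac{x_T^2}{T\sigma^2\psi(1)^2}-1\Big),\qquad D_T:=\frac{\sum_tx_{t-1}^2}{T^2\sigma^2\psi(1)^2}.$$
Then $(N_T,D_T)\xrightarrow{d}(N,D)$, where $N:=\frac12(W_c(1)^2-1)$ and $D:=\int_0^1W_c(r)^2dr$.

## 3 Unit root inference from the Lasso path

### 3.1 The score of the lagged level

Let $\mathbf y$, $Y$ and $Z$ stack $y_{t-1}$, $\Delta y_t$ and $(\Delta y_{t-1},\dots,\Delta y_{t-p})$. Let $\delta(\lambda)$ minimise (2) subject to $\rho=0$, and put $S(\lambda):=\mathbf y'(Y-Z\delta(\lambda))$. The Karush–Kuhn–Tucker (KKT) conditions give
$$\lambda_0=\sup\{\lambda>0:|\hat\rho|^{\gamma_1}|S(\lambda)|>\lambda\}. \tag{3}$$
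Locating the first knot therefore requires control of $S$ along the whole path.

For $\mu>0$, let $\ell=\ell(\mu)>0$ solve $\mu\int_0^\ell e^{\gamma_2u}\sinh u\,du=1$. Define
$$A(\mu):=\mu\int_0^\ell e^{(\gamma_2-1)u}du,\qquad B(\mu):=\mu\int_0^\ell e^{\gamma_2u}(1-e^{-u})\,du,$$
$$R(\mu,n):=n-A(\mu)-(n+1)B(\mu).$$
With $A(0)=B(0)=0$, these functions are continuous on $[0,\infty)$. Moreover, $0\le B\le1$, and $A(\mu)\sim\sqrt{2\mu}$ as $\mu\to\infty$.

Let $\hat\sigma^2$ and $t_{\rm ADF}$ be the least squares residual variance and the $t$-ratio of $\hat\rho$.

**Proposition 1.** *Let Assumptions 1 and 2 hold and $\varrho=1+c/T$.*

1. *$T\phi(1)\hat\rho=N_T/D_T+o_p(1)$, $\hat\sigma^2\xrightarrow{p}\sigma^2$ and $t_{\rm ADF}=N_T/\sqrt{D_T}+o_p(1)$.*
2. *$\sup_\lambda|S(\lambda)|=O_p(T)$. For any sequence $\bar\lambda=o(T)$, uniformly in $0<\lambda\le\bar\lambda$,*
$$\frac{S(\lambda)}{\sigma^2T\phi(1)}=\begin{cases}N_T+o_p(1)&\text{in regime (F)},\\ R(\mu,N_T)+o_p(1)(1+\sqrt\mu)&\text{in regime (N)},\end{cases}\qquad \mu:=\frac{\lambda\,\psi(1)^{\gamma_2-1}}{\sigma^2Tb^2}.$$

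*Proof.* See Appendix A.

Part 1 shows that the lag orders in Assumption 2 are long enough for least squares inference. The terms $A$ and $B$ in part 2 are thus caused by shrinkage alone. In regime (N), the population lag coefficients decay like $\theta^j$, and the Lasso cuts them off near lag $\ell(\mu)/b$.

### 3.2 A threshold for the activation knot

Define the normalised knot and the threshold sequence
$$\Lambda_T:=\frac{\tau_{\gamma_1}}{\sigma^2\phi(1)^{1-\gamma_1}},\qquad \kappa_T:=T^{\gamma_1}b^{1+\gamma_1}\psi(1)^{\gamma_1-\gamma_2}\asymp T^{\gamma_1}\phi(1)^{1+\gamma_1}.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\gamma_1,\gamma_2\ge0$.*

1. *Let $\varrho=1+c/T$ with $c\le0$. If $\kappa_T\to\infty$, then*
$$\Lambda_T=|N_T|^{1+\gamma_1}D_T^{-\gamma_1}+o_p(1), \tag{4}$$
*and hence $\Lambda_T\xrightarrow{d}|N|^{1+\gamma_1}D^{-\gamma_1}$. Conversely, unless $\phi\equiv1$, (4) implies $\kappa_T\to\infty$.*
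2. *In regime (F) with fixed $|\varrho|<1$, we have $C^{-1}T^{\gamma_1}\le\tau_{\gamma_1}\le CT^{\gamma_1}$ w.p.a.1.*

*Proof.* See Appendix A.

The limit in part 1 is that of A&R, and (4) says that it is attained jointly with $(N_T,D_T)$. The converse concerns this joint statement. In regime (F), $\kappa_T\to\infty$ means $\gamma_1>0$. Theorem 1 therefore contains both parts of A&R's theorem and shows that the oracle property plays no role in it.

**Remark 1.** A&R neglect a sum of $p$ shrinkage terms by appealing to coordinatewise consistency. Because $p\to\infty$, this step needs more. Inequality (A10) below supplies an $\ell_1$ bound that is uniform in $\lambda$.

The next result describes what replaces (4) when the condition fails.

**Theorem 2.** *Let Assumptions 1 and 2(N) hold, with $\varrho=1+c/T$, $\gamma_1>0$ and $\gamma_2\ge0$. The following limits hold jointly with that of $(N_T,D_T)$.*

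1. *If $\kappa_T\to\kappa\in(0,\infty)$, then*
$$\Lambda_T\xrightarrow{d}\Lambda^{(\kappa)}:=\sup\big\{l>0:\ |N/D|^{\gamma_1}\,|R(l/\kappa,N)|>l\big\}.$$
2. *If $\kappa_T\to0$, then $\kappa_T\Lambda_T\xrightarrow{d}2\,|N/D|^{2\gamma_1}$.*

*Proof.* See Appendix A.

The transition occurs at $b\asymp T^{-\gamma_1/(1+\gamma_1)}$, which regime (N) covers for all $0<\gamma_1<2$. For $\gamma_1=1$, the knot changes from a squared Dickey–Fuller $t$-ratio into a diverging multiple of the squared coefficient statistic.

### 3.3 Implementation

A&R implement their test as $\tau:=\lambda_0/\hat\sigma^2$ with $\gamma_1=\gamma_2=1$. In that case,
$$\kappa_T=Tb^2,\qquad e^{2\ell}-1-2\ell=4/\mu,\qquad A=\mu\ell,\qquad B=\mu(e^\ell-1-\ell).$$
We also consider $\tau^\dagger:=p\lambda_0^\dagger/\hat\sigma^2$, where $\lambda_0^\dagger$ is the first knot when $w_0$ is replaced by $pw_0$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $\varrho=1+c/T$ and $\gamma_1=\gamma_2=1$. Fix a critical value $\mathrm{cv}>0$.*

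1. *$\tau-t_{\rm ADF}^2\xrightarrow{p}0$ if and only if $Tb^2\to\infty$.*
2. *If $Tb^2\to\kappa\in(0,\infty)$, then, with $\mu=\mathrm{cv}/\kappa$ and $\ell=\ell(\mu)$,*
$$\liminf_{T\to\infty} P(\tau>\mathrm{cv})\ge P\bigg(\frac N{\sqrt D}<-\sqrt{\frac{\mathrm{cv}}{1+\mu(e^\ell-1+\ell)}}\bigg). \tag{5}$$
3. *If $Tb^2\to0$, then $P(\tau>\mathrm{cv})\to1$, including under the null $c=0$.*
4. *In all cases, $\tau^\dagger\xrightarrow{d}N^2/D$.*

*Proof.* See Appendix A.

The statistic $\tau^\dagger$ is computed from a single Lasso path. It has the asymptotic critical values and local power that A&R obtain for $\tau$, in both regimes.

## 4 Comparison with Monte Carlo evidence

We ran no new simulations. Table 1 evaluates (5) for A&R's design with MA coefficient $-0.8$, so $b=0.2$, and no deterministic terms.

**Table 1:** Null rejection rates at the nominal 5% level

| $T$ | $Tb^2$ | Cut-off in (5) | Bound (5) | $\tau$, simulated | ADF, simulated |
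|---|---|---|---|---|---|
| 250 | 10 | −1.25 | .19 | .205 | .075 |
| 500 | 20 | −1.40 | .15 | .161 | .067 |
| 1000 | 40 | −1.53 | .12 | .132 | .075 |

*Notes:* $c=0$ and $\mathrm{cv}=4.13$. The Dickey–Fuller probabilities in the fourth column are approximate. The last two columns are taken from the appendix of A&R.

The bound tracks the reported distortions of $\tau$ without any fitted parameter. The comparison is only illustrative, because A&R use a burn-in period and shorter lags than regime (N) envisages.

## 5 Conclusion and outlook

The behaviour of the activation knot is governed by $T^{\gamma_1}\phi(1)^{1+\gamma_1}$. When this quantity diverges, shrinkage of the lags is negligible and the limit of A&R applies. Otherwise shrinkage enters the limit, even when least squares inference is valid.

We have not treated deterministic terms or data-driven lag orders. Regime (N) stops short of $b=T^{-2/3}$, and we do not claim that its lag conditions are necessary. It is also open whether the bootstrap of Arnold and Reinschlüssel (2024b) reproduces the laws in Theorem 2.

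## Appendix A Proofs

Dividing the data by $\sigma$ leaves the weights unchanged and divides $\lambda_0$ by $\sigma^2$, so we set $\sigma=1$. Except in A.6, $\varrho=1+c/T$.

### A.1 Sample moments

Burkholder's inequality gives the first of the bounds
$$\Big\|\sum_uc_u\varepsilon_u\Big\|_{L^4}\le C\|c\|_2,\qquad\Big\|\sum_{u\ne u'}c_{uu'}\varepsilon_u\varepsilon_{u'}\Big\|_{L^2}\le C\Big(\sum_{u,u'} c_{uu'}^2\Big)^{1/2}. \tag{A1}$$
The second follows from the first, since the sum is a martingale in the larger index. For martingale differences $X_t\in\mathbb C^n$ and $q\in\{2,4\}$, we also use
$$\Big\|\,\big\|\textstyle\sum_tX_t\big\|_\infty\Big\|_{L^q}\le C\sqrt{\log(2n)}\,\Big(\sum_t\big\|\,\|X_t\|_\infty\big\|_{L^q}^2\Big)^{1/2}. \tag{A2}$$
This follows from Pinelis (1994, Proposition 2.1 and Theorem 4.1), applied in $\ell_{2+\log n}$.

Extend vectors $e\in\mathbb R^p$ by zeros, and define
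$$|e|_G^2:=e'Ge:=\sum_k(e_k-\theta e_{k-1})^2=\theta\|\Delta e\|_2^2+b^2\|e\|_2^2 .$$
The matrix $G$ is tridiagonal, with diagonal entries $1+\theta^2$ and off-diagonal entries $-\theta$. Its inverse has non-negative entries. Let $U_t$ stack the first $p$ lags of $(1-\theta L)v_t$, and put
$$\Gamma:=EU_tU_t',\quad\hat\Gamma:=Z'Z/T,\quad\zeta:=T^{-1}\sum_tU_t\varepsilon_t,\quad s:=T^{-1}\sum_{t=1}^T\varepsilon_t^2,\quad\omega_i:=Ev_tv_{t-i}.$$
Since $|\psi|$ is bounded above and below on the unit circle, $e'\Gamma e\asymp|e|_G^2$. We keep the factor $s=1+o_p(1)$ because Assumption 1 gives it no rate.

Let $\alpha_j$ be the coefficients of $a(z)/(1-\theta z)$. Put $\delta^\circ:=-(\alpha_1,\dots,\alpha_p)'$ and $r^\circ:=Y-Z\delta^\circ$. Assumption 2 makes $\theta^p$ smaller than any negative power of $p$. The $\alpha_j$ are bounded, $\alpha_p=O(1/p)$, and
$$r_t^\circ=\sum_{k=0}^pa_k\Delta x_{t-k}-\theta\alpha_p\Delta x_{t-p-1}. \tag{A3}$$
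With $\boldsymbol\theta:=(\theta,\dots,\theta^p)'$, telescoping gives the identity
$$\mathbf y=b\xi+Z\boldsymbol\theta,\qquad\xi_t:=x_{t-1}+b^{-1}\theta^{p+1}\Delta x_{t-p-1}. \tag{A4}$$

**Lemma A1.** *Let $\eta:=\sqrt{p/T}\log p+p^{-1/2}$ and $\chi:=\frac12(x_T^2/T+s\psi(1)^2)$. Uniformly in $e,f\in\mathbb R^p$:*

*(a) $|e'(\hat\Gamma-s\Gamma)f|\le O_p(\eta)|e|_G|f|_G$.*

*(b) $T^{-1/2}\|r^\circ-\varepsilon\|_2$ and $|G^{-1}(Z'r^\circ/T-\zeta)|_G$ are $O_p(T^{-1/2}+p^{-1})$. For non-random $e$, $E(e'\zeta)^2\le C|e|_G^2/T$.*

*(c) $\xi'r^\circ/T=\psi(1)N_T+o_p(1)$, and $\xi'Ze/T=\chi b\sum_je_j+O_p(1+p/\sqrt T)|e|_G$.*

*Proof.* With $g_k:=e_k-\theta e_{k-1}$, we have $(Ze)_t=\sum_{k=1}^{p+1}g_k\Delta x_{t-k}$ and $\|g\|_2=|e|_G$. Also $\Delta x_t=v_t+(c/T)x_{t-1}$. By (A1), $\|x_t\|_{L^4}\le C\sqrt T$, and $\|x_t-x_{t-k}\|_{L^4}\le C\sqrt p$ for $k\le p+1$.

(a) As in Xiao and Wu (2012), we bound a Toeplitz matrix by its symbol. By Bernstein's inequality, the supremum of a polynomial of degree $n$ on the unit circle is at most twice its maximum over $8n$ equispaced points. Hence (A2) gives
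$$\Big\|\sup_{|z|=1}\big|\textstyle\sum_{u\in I}\varepsilon_uz^u\big|\Big\|_{L^4}\le C\sqrt{p\log p} \tag{A5}$$
for every interval $I$ of at most $2p$ integers.

Let $\bar\varepsilon_u:=\varepsilon_u1\{1-p\le u<T\}$ and $H_i:=\sum_u\bar\varepsilon_u\bar\varepsilon_{u-i}$. Apply (A2) with $q=2$ to the martingale differences $\bar\varepsilon_u\sum_{i=1}^{2p}\bar\varepsilon_{u-i}z^i$. With (A5), this gives
$$\sup_{|z|=1}\Big|\sum_{i=1}^{2p}H_iz^i\Big|=O_p(\sqrt{Tp}\log p).$$
Since $H_0=Ts+O_p(p)$, uniformly in $\tilde g\in\mathbb R^{2p+1}$,
$$\sum_{t\in\mathbb Z}\Big(\sum_k\tilde g_k\bar\varepsilon_{t-k}\Big)^2=\sum_{k,l}\tilde g_k\tilde g_lH_{|k-l|}=T(s+O_p(\eta))\|\tilde g\|_2^2 .$$
The terms with $t\notin[p+2,T]$ involve only the first and last $2p$ innovations. By Parseval's identity and (A5), they total $O_p(p\log p)\|\tilde g\|_2^2$ and may be dropped.

Take $\tilde g$ to be the convolution of $g$ with $(\psi_0,\dots,\psi_p)$, so that $\|\tilde g\|_2^2=e'\Gamma e+O(1/p)|e|_G^2$. The remainder $\Delta x_u-\sum_{i\le p}\psi_i\varepsilon_{u-i}$ has mean square $O(p^{-2}+T^{-1})$. The matrix of its $p+1$ lags therefore has Frobenius norm $O_p(\sqrt T\eta)$. This proves (a) for $e=f$, and polarisation gives the rest.

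(b) The first bound follows from (A3) and $a(L)v_t=\varepsilon_t$. For the second, use $|G^{-1}u|_G=\sup_ee'u/|e|_G$ and
$$e'(Z'r^\circ/T-\zeta)=T^{-1}e'Z'(r^\circ-\varepsilon)+cT^{-2}\sum_kg_k\sum_tx_{t-k-1}\varepsilon_t .$$
Part (a) controls the first term. Each inner sum in the second is $O(T)$ in $L^2$, so that term is $O_p(\sqrt p/T)|e|_G$. The bound on $e'\zeta$ follows from (A1).

(c) Since $b^{-1}\theta^{p+1}\to0$, we may replace $\xi_t$ by $x_{t-1}$. For $0\le k\le p+1$, put
$$m_k:=T^{-1}\sum_tx_{t-1}\Delta x_{t-k},\qquad Q_k:=T^{-1}\sum_t\Delta x_t(x_t-x_{t-k}).$$
Summation by parts gives
$$m_k=\frac{x_T^2-x_{p+1}^2}{2T}-\frac{Q_1}2+Q_k+\frac{x_{p+1}(x_{p+1}-x_{p+1-k})-x_T(x_T-x_{T-k})}T .$$
Replacing $\Delta x_t$ by $v_t$ in $Q_k$ costs $O(\sqrt{p/T})$ in $L^2$. Write $x_t-x_{t-k}=\sum_uP_{tu}\varepsilon_u$, where $P_{tu}=\sum_{0\le i<k}\psi_{t-i-u}+O(p/T)$ and $\sum_uP_{tu}^2\le Cp$.

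For each $l\ge0$, the off-diagonal part of $\sum_{t,u}P_{tu}\varepsilon_{t-l}\varepsilon_u$ is $O(\sqrt{Tp})$ in $L^2$ by (A1). Its diagonal part is $Ts\sum_{0\le i<k}\psi_{l-i}$, up to $O(p+l)$ in $L^2$. Summing against $\psi_l$ shows that $Q_k=s\sum_{0\le i<k}\omega_i$, up to $O(\sqrt{p/T})$ in $L^2$. Because $\sum_{i\in\mathbb Z}\omega_i=\psi(1)^2$,
$$\Big\|m_k-\chi+s\sum_{i\ge k}\omega_i\Big\|_{L^2}\le C\sqrt{p/T}. \tag{A6}$$

The second claim follows by summing against $g_k$. Indeed $\sum_kg_k=b\sum_je_j$, and the tail sums of $\omega$ are summable. For the first claim, combine (A3) and (A6) with $\chi=\psi(1)^2(N_T+1)+o_p(1)$ and
$$\sum_ka_k\sum_{i\ge k}\omega_i=\sum_{i\ge0}Ev_{t+i}\varepsilon_t=\psi(1).\qquad\square$$

### A.2 Reduction to a tridiagonal problem

This subsection concerns regime (N), with $b\le1/2$. Split the positive integers into consecutive blocks $I$ of length $\lceil1/b\rceil$, and put $\langle e\rangle:=\sum_I\max_{j\in I}|e_j|$. At most $2pb$ blocks meet $\{1,\dots,p\}$. For $e\in\mathbb R^p$,
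$$\max(\|e\|_\infty,\tfrac b2\|e\|_1)\le\langle e\rangle\le C\min(\sqrt{pb}\,\|e\|_2,\sqrt p\,|e|_G),\qquad e_j^2\le\min(j,1/b)\,|e|_G^2. \tag{A7}$$
Here we used $\langle e\rangle\le b\|e\|_1+\|\Delta e\|_1$ and $e_j=\sum_{k\le j}\theta^{j-k}g_k$.

**Lemma A2.** *For $f\in\mathbb R^p$, define*
$$q:=Z'(r^\circ-Zf)/T,\qquad\bar f:=-(s\psi(1)^2G)^{-1}q,\qquad\nu:=f-\bar f .$$
*Uniformly over $h\in[b,1]$ and $|f|_G\le C\sqrt{h+p/T}$,*
$$\langle\nu\rangle\le o_p(1)\sqrt{h/b},\qquad|\nu_j|\le(o_p(1)+C\sqrt h)(1+jh)\quad\text{for all }j.$$

*Proof.* We have $|f|_G\le C\sqrt{h/b}\sqrt{b+p/T}$, and Assumption 2(N) gives
$$(\sqrt p\,\eta+\sqrt{pb})\sqrt{b+p/T}\to0. \tag{A8}$$
Decompose
$$s\psi(1)^2\nu=G^{-1}\zeta+G^{-1}\big[Z'r^\circ/T-\zeta-(\hat\Gamma-s\Gamma)f\big]-sG^{-1}(\Gamma-\psi(1)^2G)f .$$

*First term.* Let $X:=G^{-1}\zeta$. Lemma A1(b) gives $E(u'X)^2\le CT^{-1}\sup_e(u'e)^2/|e|_G^2$. Thus $EX_j^2\le C/(Tb)$ and $E(X_j-X_k)^2\le C|j-k|/T$. The Rademacher–Menshov inequality (Serfling, 1970) yields $E\max_{j\in I}X_j^2\le C\log^2p/(Tb)$ on each block. Hence $\langle X\rangle=O_p(p\sqrt{b/T}\log p)=o_p(1)$.

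*Second term.* By Lemma A1(a, b) and (A8), its $G$-norm is $o_p(1)\sqrt{h/(pb)}$. Both required bounds follow from (A7) and $pb\to\infty$.

*Third term.* On $\mathbb Z$, put $n_j:=\sum_i\omega_i(f_{j-i}-f_j)$. Then $\|n\|_2\le\|\Delta f\|_2\sum_i|i\omega_i|\le C|f|_G$. Writing $\mathbf e_j$ for unit vectors,
$$(\Gamma-\psi(1)^2G)f=G(n_1,\dots,n_p)'-\theta n_0\mathbf e_1-\theta n_{p+1}\mathbf e_p .$$
Direct calculation gives
$$G\boldsymbol\theta=\theta\mathbf e_1+\theta^{p+2}\mathbf e_p, \tag{A9}$$
so $0\le\theta G^{-1}\mathbf e_1\le\boldsymbol\theta$ entrywise. The mirror-image bound holds for $\mathbf e_p$, and $\langle\boldsymbol\theta\rangle\le C$. The third term thus has sup norm at most $C|f|_G$ and block norm at most $C\sqrt{pb}\,|f|_G$. Now apply (A8). $\square$

### A.3 Proof of Proposition 1, part 1

Write $f(\lambda):=\delta(\lambda)-\delta^\circ$. Summing the last bound of Lemma A1(b) over a $G$-orthonormal basis gives $|G^{-1}\zeta|_G=O_p(\sqrt{p/T})$. Since $f(0)=\hat\Gamma^{-1}Z'r^\circ/T$, we obtain
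$$|f(0)|_G=O_p(\sqrt{p/T}+1/p).$$
In regime (F), this implies $\|f(0)\|_1=o_p(1)$. In regime (N), Lemma A2 with $h=b$ and $q=0$ gives $\langle f(0)\rangle=o_p(1)$.

Let $M_Z$ project off the columns of $Z$. In both regimes, Lemma A1(c) now yields
$$\xi'M_ZY/T=\xi'(r^\circ-Zf(0))/T=\psi(1)N_T+o_p(1).$$
It also gives $|\xi'Ze|/T\le O_p(\sqrt p)|e|_G$. Hence $\pi:=(Z'Z)^{-1}Z'\xi$ has $|\pi|_G=O_p(\sqrt p)$, and $\xi'M_Z\xi/T^2=\psi(1)^2D_T+o_p(1)$.

By (A4), $b\hat\rho=\xi'M_ZY/\xi'M_Z\xi$. The residual sum of squares is $\|r^\circ\|_2^2-\|Zf(0)\|_2^2-O_p(1)=T(1+o_p(1))$. Part 1 follows. $\square$

For later use, note that $\hat\delta=\delta(0)-\hat\rho(\boldsymbol\theta+b\pi)$ and $\hat\rho=O_p(1/(Tb))$. In regime (F), this gives $\|\hat\delta-\delta(0)\|_2=O_p(\sqrt p/T)$ and $\|\hat\delta-\delta^\circ\|_1=o_p(1)$. In regime (N), it gives $\|\hat\delta-\delta^\circ\|_\infty=o_p(1)$.

### A.4 Proof of Proposition 1, part 2

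The vector $\delta(\lambda)$ minimises
$$(\delta-\delta(0))'\hat\Gamma(\delta-\delta(0))+2(\lambda/T)\sum_jw_j|\delta_j| .$$

**Regime (F).** We adapt the basic inequality for the Lasso (Bühlmann & van de Geer, 2011). Let $\tilde\delta$ be the minimiser when the centre $\delta(0)$ is replaced by $\hat\delta$. Proximal maps are non-expansive in the $\hat\Gamma$-norm, so $\|\tilde\delta-\delta(\lambda)\|_1=O_p(p/T)$ uniformly in $\lambda$. Put
$$u:=(\lambda/T)^{1/(1+\gamma_2)},\quad\mathcal A:=\{j:|\hat\delta_j|>u\},\quad\Sigma:=\sum_j\min(|\hat\delta_j|,u),\quad e:=\tilde\delta-\hat\delta .$$
Then $\lambda w_j/T\le u$ on $\mathcal A$, and $\lambda w_j/T\ge u$ off $\mathcal A$. Compare $\tilde\delta$ with the vector that equals $\hat\delta$ on $\mathcal A$ and zero elsewhere. W.p.a.1, for all $\lambda$,
$$C^{-1}\|e\|_2^2+2u\|\tilde\delta_{\mathcal A^c}\|_1\le Cu\Sigma+2u\|e_{\mathcal A}\|_1 .$$
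Add $2u\|e_{\mathcal A}\|_1$ to both sides. Since $4u\|e_{\mathcal A}\|_1\le C^{-1}\|e\|_2^2+4Cu^2|\mathcal A|$ and $u|\mathcal A|\le\Sigma$, we obtain $\|e\|_1\le C\Sigma$. Consequently, uniformly in $\lambda>0$,
$$\|f(\lambda)\|_1\le C\sum_{j\ge1}\min\big\{|a_j|,(\lambda/T)^{1/(1+\gamma_2)}\big\}+o_p(1). \tag{A10}$$
Lemma A1(c) gives $S(\lambda)/T=\psi(1)N_T+o_p(1)+O_p(1)\|f(\lambda)\|_1$. The sum in (A10) is bounded and vanishes as $\lambda/T\to0$. This proves both claims.

**Regime (N).** The residual $r:=Y-Z\delta(\lambda)$ satisfies $\|r\|_2\le\|Y\|_2=O_p(\sqrt T)$. Hence $|f(\lambda)|_G=O_p(1)$ and $\xi'r=O_p(T\sqrt p)$, uniformly in $\lambda$. Since $b\sqrt p\to0$ and $|\boldsymbol\theta|_G\le\sqrt2$, (A4) gives $\sup_\lambda|S(\lambda)|=O_p(T)$.

For the expansion, let $\lambda\le\bar\lambda$ and put $h:=\max(b,\sqrt{\lambda/T})$. Then $h\to0$ uniformly, and $h/b\asymp1+\sqrt\mu$. We proceed in five steps.

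*(a) Weights and an initial bound.* The sequence $\tilde a_j:=\sum_{k>j}a_k$ is absolutely summable. The decomposition $a(z)=a(1)-(1-z)\tilde a(z)$ (Phillips & Solo, 1992) gives
$$\alpha_j=\theta^j/\psi(1)-\tilde a_j+b\sum_{0\le k<j}\tilde a_k\theta^{j-1-k}. \tag{A11}$$
The last term has block norm $O(b)$. For fixed $j$, $\alpha_j\to a_0+\dots+a_j\ne0$. For each fixed $X$, the $|\alpha_j|$ with $j\le X/b$ are therefore bounded away from zero. By A.3, $\max_{1\le j\le X/b}w_j\le C_X$ w.p.a.1.

Compare $\delta(\lambda)$ with $\delta^\ast_j:=-\alpha_j(1-jh)_+$. Its penalty term satisfies $(\lambda/T)\sum_jw_j|\delta_j^\ast|\le Ch$. Since $\alpha_k-\theta\alpha_{k-1}=a_k$, we also have $|\delta^\ast-\delta^\circ|_G\le C\sqrt h$. Optimality gives
$$|f(\lambda)|_G\le O_p(1)\sqrt{h+p/T}$$
uniformly in $\lambda$. Thus Lemma A2 applies to $f=f(\lambda)$.

*(b) A difference equation.* For $0\le j\le p+1$, put $d_j:=\theta^j-\psi(1)\bar f_j$, so that $d_0=1$ and $d_{p+1}=\theta^{p+1}$. For $1\le j\le p$, put $\tilde\nu_j:=\psi(1)(\alpha_j-\nu_j)-\theta^j$. Then $-\psi(1)\delta_j(\lambda)=d_j+\tilde\nu_j$. Define
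$$\mathcal Ld_j:=\theta(d_{j+1}-2d_j+d_{j-1})-b^2d_j .$$
This operator annihilates $\theta^j$, and $\mathcal L\bar f=-G\bar f$. The KKT conditions $q_j\in(\lambda w_j/T)\operatorname{Sgn}(\delta_j(\lambda))$ become
$$\mathcal Ld_j\in\frac{\lambda w_j}{Ts\psi(1)}\operatorname{Sgn}(d_j+\tilde\nu_j). \tag{A12}$$
If $w_j=\infty$, we read this as $d_j+\tilde\nu_j=0$.

By (A4), $S(\lambda)/T=b\,\xi'r/T+\boldsymbol\theta'q$. Lemmas A1(c) and A2 and (A7)–(A9) turn this into
$$\frac{S(\lambda)}{T\phi(1)}=N_T-\frac{\chi\,b}{\psi(1)^2}\sum_{j=1}^p(\theta^j-d_j)-\frac sb\big[\theta(\theta-d_1)+\theta^{p+2}(\theta^p-d_p)\big]+o_p(h/b). \tag{A13}$$

The rest of the argument is deterministic. Restrict to events of probability arbitrarily close to one on which the preceding $O_p(1)$ terms are bounded and the $o_p(1)$ terms are dominated by a null sequence. Take any sequence of outcomes in these events and any sequence $\lambda\le\bar\lambda$. It suffices to show that every subsequence has a further subsequence along which the expansion holds. We may thus assume
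$$b/h\to\beta\in[0,1],\qquad\mu b^2/h^2\to M\in[0,\infty).$$

*(c) A maximum principle.* Fix $0\le J<p$. Suppose that $\mathcal LH_j\le0$ and $H_j\ge|\tilde\nu_j|$ for $J<j\le p$, and that $H\ge|d|$ at $J$ and $p+1$. We claim that $|d|\le H$ between these endpoints.

Otherwise, say, $d-H$ has a positive maximum at an interior point $j$. There $d_j+\tilde\nu_j>0$, so (A12) gives $\mathcal L(d-H)_j\ge0$. But $\mathcal L$ is strictly negative at a positive maximum. The argument for $-d$ is the same.

Non-negative affine functions and the functions $j\mapsto\theta^{|j-k|}$ all satisfy $\mathcal LH\le0$. By Lemma A2 and (A11), an affine $H$ with $J=0$ gives
$$|d_j|\le C+o(1)\,jh. \tag{A14}$$
Next, choose a point $k_I$ in each block and take
$$H_j=(\theta^J+|d_J|)\theta^{j-J}+4\sum_I\theta^{|j-k_I|}\max_{i\in I,\,i>J}|\tilde\nu_i| .$$
This is admissible because $\theta^{1/b}\ge1/4$. Summing over $j$ yields
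$$b\sum_{J<j\le p}|d_j|\le\theta^J+|d_J|+C\sum_{j>J}|\tilde a_j|+o(1)\sqrt{h/b}. \tag{A15}$$

*(d) The limit problem.* For $jh\le X$, (A12), (A14) and the weight bound show that $d_j$ and $h^{-2}(d_{j+1}-2d_j+d_{j-1})$ are bounded. The first difference quotients are then bounded too. By the Arzelà–Ascoli theorem, along a subsequence,
$$d_{\lfloor u/h\rfloor}\to d(u),\qquad h^{-1}(d_{\lfloor u/h\rfloor+1}-d_{\lfloor u/h\rfloor})\to d'(u),$$
locally uniformly on $[0,\infty)$. The derivative $d'$ is locally Lipschitz, and $d$ is bounded by (A14).

Locally uniformly in $u>0$, we have $\tilde\nu_{\lfloor u/h\rfloor}\to0$ and $w_{\lfloor u/h\rfloor}\to(\psi(1)e^{\beta u})^{\gamma_2}$. Taking a weak-$*$ limit of the signs in (A12) gives
$$d''-\beta^2d\in Me^{\gamma_2\beta u}\operatorname{Sgn}(d)\ \text{ a.e.},\qquad d(0)=1. \tag{A16}$$

There is at most one bounded solution. The difference of two solutions is convex on each component of the set where it is positive, and it vanishes at the finite endpoints of that component. This rules out a bounded component. On an unbounded component, it forces the difference to be unbounded.

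Equations of this type are known to have compactly supported solutions (Brezis, 1974), and ours can be written down. If $\beta>0$, then $\mu\to\mu_0:=M/\beta^2$. Differentiation confirms that $d(u)=d^\ast(\beta u)$, where
$$d^\ast(u)=\mu_0\int_{\min(u,\ell)}^{\ell}e^{\gamma_2v}\sinh(v-u)\,dv,\qquad\ell=\ell(\mu_0),$$
with $d^\ast(u)=e^{-u}$ if $\mu_0=0$. The definition of $\ell$ gives
$$-1-(d^{\ast})'(0)=A(\mu_0),\qquad\int_0^\infty(e^{-u}-d^\ast(u))\,du=B(\mu_0).$$
If $\beta=0$, then $M=\psi(1)^{\gamma_2-1}>0$ and $d(u)=(1-u\sqrt{M/2})_+^2$.

*(e) Conclusion.* The term containing $d_p$ in (A13) is $o(h/b)$, by (A14) and $p\theta^p\to0$. Also $(\theta-d_1)/h\to-\beta-d'(0)$.

If $\beta>0$, it follows that $(\theta-d_1)/b\to A(\mu_0)$. Use (A15) with $J=\lceil X/b\rceil$ and let $X\to\infty$. Together with local uniform convergence, this gives $b\sum_j(\theta^j-d_j)\to B(\mu_0)$.

If $\beta=0$, then $(\theta-d_1)/b\sim\sqrt{2M}\,h/b\sim A(\mu)$. By (A15) with $J=0$, $b\sum_j(\theta^j-d_j)=o(h/b)$, and $B(\mu)=o(h/b)$ as well.

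In both cases, (A13) equals $R(\mu,N_T)+o(h/b)$, because $\chi/\psi(1)^2=N_T+1+o(1)$. $\square$

### A.5 Proofs of Theorem 1, part 1, and Theorem 2

*(a) Limits.* Let $\gamma_1>0$, which is necessary for $\kappa_T\to\infty$. By (3) and Proposition 1, $\lambda_0=O_p(T(Tb)^{-\gamma_1})$. Since $Tb\to\infty$, w.p.a.1 we may restrict (3) to $\lambda\le\bar\lambda:=T(Tb)^{-\gamma_1/2}$.

Substitute $\lambda=(T\phi(1))^{1-\gamma_1}l$, so that $\mu=l/\kappa_T$. The resulting upper limit $\bar l$ satisfies $\bar l\to\infty$ and $\kappa_T\bar l\to\infty$. Put $V_T:=|T\phi(1)\hat\rho|^{\gamma_1}$ and $V:=|N/D|^{\gamma_1}$.

In regime (F), Proposition 1 gives $\Lambda_T=V_T|N_T|+o_p(1)$, which is (4). In regime (N), w.p.a.1,
$$\Lambda_T=\sup\Big\{0<l\le\bar l:\ V_T\big|R(l/\kappa_T,N_T)+o_p(1)(1+\sqrt{l/\kappa_T})\big|>l\Big\}.$$
As $|R(\mu,N_T)|\le O_p(1)(1+\sqrt\mu)$, we have $\Lambda_T=O_p(1+1/\kappa_T)$. There are three cases.

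If $\kappa_T\to\infty$, then $R(l/\kappa_T,N_T)=N_T+o_p(1)$ uniformly for bounded $l$, and (4) follows.

If $\kappa_T\to0$, put $l'=\kappa_Tl$. Uniformly for bounded $l'$, the inequality reads $V_T\sqrt{2l'}+o_p(1)>l'$. Hence $\kappa_T\Lambda_T=2V_T^2+o_p(1)$, which proves part 2 of Theorem 2.

If $\kappa_T\to\kappa\in(0,\infty)$, define $\Phi(u):=\sup\{l>0:|R(l/\kappa,N)|>ul\}$. On a Skorokhod representation, locally uniform convergence shows that every limit point of $\Lambda_T$ lies between $\Phi((1+\epsilon)/V)$ and $\Phi((1-\epsilon)/V)$, for each $\epsilon\in(0,1)$. Given $W_c(1)$, the function $\Phi$ is non-random and monotone, so it has countably many discontinuities. The conditional law of $D$ has no atoms, since $D$ is the squared norm of a non-degenerate Gaussian process. Thus $\Phi$ is almost surely continuous at $1/V$. This proves part 1 of Theorem 2.

*(b) Necessity for $\gamma_1>0$.* If $\kappa_T\not\to\infty$, regime (N) applies and $\kappa_T\to\kappa<\infty$ along a subsequence. If $\kappa=0$, then $\Lambda_T$ diverges along it. If $\kappa>0$, note that $|R(\mu,N)|>|N|$ for all $\mu>0$ on $\{N<0\}$. On this event of positive probability, $\Lambda^{(\kappa)}>V|N|$. Either way, (4) fails.

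*(c) Necessity for $\gamma_1=0$.* In regime (N), Proposition 1 shows that $|S(T\sqrt b)|$ has exact order $Tb^{1/4}$. Hence $\lambda_0\ge T\sqrt b$ w.p.a.1, and $\Lambda_T$ diverges.

In regime (F), there is a constant $C_0$ such that $\max_j|(Z'Y)_j|/w_j\le C_0T$ w.p.a.1. For $\lambda\ge C_0T$, we then have $\delta(\lambda)=0$ and $S(\lambda)=Tm_0$. On $\{m_0>C_0\}$, (3) and (A6) give
$$\Lambda_T=\frac{m_0}{\psi(1)}=\psi(1)N_T+\frac{\psi(1)^2-\omega_0}{2\psi(1)}+o_p(1).$$
The law of $N$ is continuous and unbounded above. So (4) requires $\psi(1)=1$ and $\omega_0=\sum_j\psi_j^2=1$, that is, $\phi\equiv1$. $\square$

### A.6 Proof of Theorem 1, part 2

Put $\beta:=(\beta_0,\dots,\beta_p)'=(-\rho,\delta')'$ and $\beta_{p+1}:=0$. The ADF fit is $\sum_{k=1}^{p+1}(\beta_k-\beta_{k-1})y_{t-k}$. With $a^\circ(z):=(1-\varrho z)a(z)$, the population coefficients are $\beta_0^\circ=a^\circ(1)>0$ and $\beta_j^\circ=\sum_{k>j}a_k^\circ$ for $j\ge1$. Let $\beta^{(k)}$ be $\beta^\circ$ with the entries $j\ge k$ set to zero. Then $\|\Delta(\beta^{(k)}-\beta^\circ)\|_1\le C/k$, where differences are taken at indices $1,2,\dots$.

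Up to a geometrically decaying term, $y_t$ is a linear process with filter $1/a^\circ$, which satisfies Assumption 1. The proof of Lemma A1(a) therefore applies to $(y_{t-1},\dots,y_{t-p-1})$. Its normalised Gram matrix has eigenvalues in $[C^{-1},C]$ w.p.a.1.

The residual at $\beta^{(p+1)}$ differs from $\varepsilon_t$ by $O_p(p^{-1}+T^{-1/2})$ in root mean square. Also $E(\sum_ty_{t-k}\varepsilon_t)^2\le CT$. So the least squares estimate satisfies $\|\Delta(\hat\beta-\beta^{(p+1)})\|_2=O_p(\sqrt{p/T}+1/p)$, and $\max_{j\le p}|\hat\beta_j-\beta_j^\circ|=o_p(1)$. In particular, $\lambda_0\le|\hat\rho|^{\gamma_1}\|\mathbf y\|_2\|Y\|_2\le CT$ w.p.a.1.

For the lower bound, take $\lambda=\epsilon T$. Let $F$ be the objective (2), minus the least squares residual sum of squares, divided by $T$. Uniformly in $1\le k\le p+1$,
$$F(\beta^{(k)})\le C/k^2+2\epsilon\sum_{j<k}w_j|\beta_j^\circ|+o_p(1). \tag{A17}$$
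Terms with $\beta_j^\circ=0$ vanish, so for fixed $k$ the sum is at most some $C_k$ w.p.a.1.

Fix $J\ge1$ such that $|\beta_j^\circ|\le\beta_0^\circ/8$ for $j\ge J$. Suppose that the minimiser $\beta$ has $\beta_0=0$. Let $n\le p+1$ be the first $j\ge J$ with $|\beta_j|\le\beta_0^\circ/2$. W.p.a.1, $\beta-\hat\beta$ changes by at least $\beta_0^\circ/4$ between indices $0$ and $n$. Hence
$$F(\beta)\ge\frac1{Cn}+\epsilon\beta_0^\circ\sum_{J\le j<n}w_j .$$
The weights are bounded away from zero w.p.a.1. Comparison with (A17) at $k=n$ gives
$$\frac1{Cn}+\frac{\epsilon(n-J)}C\le\frac C{n^2}+2\epsilon C_J+o_p(1).$$
So $n\le n_0$ w.p.a.1, for a constant $n_0$ that does not depend on $\epsilon$. Then $F(\beta)\ge1/(Cn_0)$. This contradicts (A17) if we first choose $k$ large and then $\epsilon$ small. Therefore $\lambda_0\ge\epsilon T$ w.p.a.1. $\square$

### A.7 Proof of Corollary 1

Here $\tau=\Lambda_T(1+o_p(1))$ and $\kappa_T=Tb^2$. Parts 1 and 3 follow from Proposition 1 and the two theorems.

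For part 2, note that $|N|\le1/2$ on $\{N<0\}$. On that event,
$$|R(\mu,N)|=|N|+A+(1-|N|)B\ge|N|(1+2A+B),$$
and $2A+B=\mu(e^\ell-1+\ell)$. The event on the right of (5) thus implies $V|R(\mathrm{cv}/\kappa,N)|>\mathrm{cv}$. By continuity of $R$, it implies $\Lambda^{(\kappa)}>\mathrm{cv}$. The portmanteau theorem gives (5).

For part 4, the KKT conditions give $p\lambda_0^\dagger=\sup\{l>0:|\hat\rho|\,|S(l/p)|>l\}$. The argument of A.5(a) applies with $\kappa_T$ replaced by $p\kappa_T=(pb)(Tb)$, which diverges. $\square$
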